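# Optimal Stopping of Moving Sums of I.I.D. Returns: Prophet Inequalities for Quasiconvex Payoffs, Uniform in the Window Length, and an Application to Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsitsiklis and Van Roy tested their approximation algorithm on a security that pays the return of a stock over the last 100 days. Its holder cannot foresee the returns that will enter the window, but knows those that will leave it. This paper asks how much of the value of complete foresight that knowledge recovers. We consider the sum of the last $d$ terms of an i.i.d. sequence in $\mathbb R^m$, in steady state, and a nonnegative square-integrable payoff with closed convex sublevel sets. A prophet earns at most $C\log(2m)$ times the optimal discounted reward, where $C$ is an absolute constant. The window length, the distribution, and the discount factor do not enter. Over a horizon of one window, a date chosen at time zero without knowledge of the payoff loses only a factor of order $m$, and this order is optimal. For the original security, in the limit of long windows, we find the price in closed form and show that the best constant over all return distributions is one plus the discount factor. With lognormal returns, threshold rules can lose a factor of order $\sqrt d$.**

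***Index Terms*—Exchangeability, moving sums, optimal stopping, path-dependent derivatives, prophet inequalities.**

## I. INTRODUCTION

A prophet inequality compares the reward of an optimal stopping time with that of someone who sees the whole trajectory before choosing when to stop. In this paper, we make the comparison for rewards that depend on a moving sum. Options on trailing returns are the main example.

The question comes from the case study of Tsitsiklis and Van Roy [15]. Their security pays the current stock price divided by the price 100 days earlier. The payoff is a single number, yet the state has 100 dimensions, because the holder can use the order in which past returns will drop out. They showed by simulation that this information improves on threshold rules. We ask how close it brings the holder to a prophet. For i.i.d. returns, we show that it brings the holder within a constant factor, however long the window is.

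For independent nonnegative rewards, a prophet gains at most a factor of two [8]. Under arbitrary dependence, the factor can equal the number of periods [5]. For a window of length $d$, splitting time into residue classes gives the bound $2d$. The closest work is that of Immorlica, Singla, and Waggoner [6], in which rewards are nonnegative linear combinations of independent nonnegative variables and only the rewards are observed. They obtain a factor linear in the sparsity of the combinations, and a constant factor, attained by a threshold, when the coefficients are zero or one. The latter result covers a moving sum of nonnegative terms, but not nonlinear functions of it. For such functions, including the payoff in [15], we know of no published bound that is uniform in $d$. Prophet inequalities for random walks are studied in [7], and windows of recall in [9].

We allow $m$ assets and nonnegative payoffs with closed convex sublevel sets. The proof rests on a dichotomy. When the moving sum leaves a convex set, either it tends to stay outside for a long time, or the terms in the window can be told apart from fresh samples. In the first case, a coarse grid of dates catches the excursion. In the second, the holder can find where the unusual terms begin, and stop just before they drop out.

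Section II turns this dichotomy into a rule for choosing a date in advance. Section III proves the prophet inequality. Section IV gives sharper results for the security of [15], and Section V discusses the sources and limits of the analysis.

## II. CHOOSING A DATE IN ADVANCE

### A. Assumptions and Main Result

We begin with the only assumption that we place on the process. It involves no moments.

*Assumption 1:* The random vectors $\eta_i\in\mathbb R^m$, $i\in\mathbb Z$, are independent and identically distributed.

For a window length $d\ge1$, define the state and the moving sum by
$$x_t=(\eta_{t-d+1},\dots,\eta_t),\qquad X_t=\eta_{t-d+1}+\dots+\eta_t .$$
The process $\{x_t\}$ is stationary, ergodic, and Markov. As in [15], all expectations include an average over $x_0$.

An *advance date* is a random variable $\theta\in\{0,\dots,d\}$ determined by $x_0$ and an independent random seed. It uses nothing that is observed after time zero.

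**Theorem 1:** There is an absolute constant $C$ for which the following hold.

1) Under Assumption 1, there is an advance date $\theta$, constructed from $d$ and the law of $\eta_0$ alone, such that for every closed convex $K\subset\mathbb R^m$,
$$\mathrm{Prob}[X_t\notin K\text{ for some }0\le t\le d]\le Cm\,\mathrm{Prob}[X_\theta\notin K].$$

2) For every $m\ge2$, there are $d$, a law for $\eta_0$, and a closed convex $K$ for which no advance date satisfies this inequality with a factor smaller than $m/12$.

When $m=1$, a single date therefore reproduces both tails of the extremes of the moving sum, at every level, up to a constant factor.

### B. Preliminaries

The first lemma is a standard maximal inequality.

**Lemma 1:** If $Y_1,\dots,Y_r$ are exchangeable with values in $[0,1]$, and $a>0$, then
$$\mathrm{Prob}\Big[\max_{j\le r}\frac{Y_1+\dots+Y_j}{j}\ge a\Big]\le \frac{E[Y_1]}{a}.$$

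*Proof:* The averages form a reverse martingale, so Doob's inequality applies. □

Write $y_i=\eta_{i-d}$ for the term that leaves the window at time $i$. Thus $x_0=(y_1,\dots,y_d)$ and $X_t-X_{t-1}=\eta_t-y_t$. For a direction $u\in\mathbb R^m$, define the *score* of a block of $\ell$ vectors by
$$\varphi_{\ell,u}(z_1,\dots,z_\ell)=\frac1\ell\sum_{j=0}^{\ell-1}\mathrm{Prob}\big[u\cdot(\eta_1+\dots+\eta_j)\ge u\cdot(z_1+\dots+z_j)\big].$$
If this block is about to leave the window, its score is the expected fraction of the next $\ell$ dates, starting with the present one, on which $u\cdot X_t$ is at least its present value. We have $\varphi_{1,u}=1$. By symmetry, a block of independent copies of $\eta_0$ has expected score at least $1/2$.

We use the following form of Dudley's bound for Vapnik–Chervonenkis classes; see [3, Chs. 3–4]. There is an absolute constant $C_0\ge1$ such that, for any $z_1,\dots,z_r\in\mathbb R^m$ and independent uniform signs $\epsilon_i$,
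$$E\Big[\sup_u\Big|\frac1r\sum_{i=1}^r\epsilon_i1\{u\cdot z_i\ge0\}\Big|\Big]\le C_0\sqrt{m/r}.\tag{1}$$

Set $c=(1904\,C_0)^{-2}$, and fix three powers of two:

- $N$ is the largest one not exceeding $\max\{1,d/4\}$;
- $n$ is any one not exceeding $N$;
- $L$ is the largest one not exceeding $\min\{n,\max\{1,cN/m\}\}$.

These choices give
$$2n/L\le 4m/c.\tag{2}$$
If $L=1$, we set $\theta=0$. Suppose for the rest of the construction that $L\ge2$, so that $L\le cN/m$ and $4N\le d$.

Call $y_{d-N+1},\dots,y_d$ the *pilot segment*, and the preceding $N$ terms the *test segment*. For $\ell\in\{1,2,4,\dots,L\}$, cut each segment into blocks of length $\ell$. Let $\hat\varphi_{\ell,u}$ and $\tilde\varphi_{\ell,u}$ be the average scores of the pilot and test blocks, respectively, and put
$$\Delta=\max_\ell\sup_u|\hat\varphi_{\ell,u}-\tilde\varphi_{\ell,u}|.$$
Scores are jointly Borel in the direction and the block. Suprema and selections over $u$ can therefore be taken measurable in the completed probability space.

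The next lemma shows that the two segments agree at all scales and in all directions.

**Lemma 2:** Under any probability measure for which the $2N$ terms of the two segments are exchangeable, $E[\Delta]\le1/272$.

*Proof:* Fix $\ell$ and let $r=N/\ell$. Swapping the $i$th pilot block with the $i$th test block preserves the law. Making these swaps at random and using the triangle inequality, we get
$$E\big[\sup_u|\hat\varphi_{\ell,u}-\tilde\varphi_{\ell,u}|\big]\le2\sup_{B_1,\dots,B_r}E\Big[\sup_u\Big|\frac1r\sum_i\epsilon_i\varphi_{\ell,u}(B_i)\Big|\Big],$$
where the $B_i$ range over fixed blocks. A score is an average, over $j$ and $\eta_1,\dots,\eta_j$, of indicators of the form in (1). Moving this average outside the supremum bounds the right side by $2C_0\sqrt{m\ell/N}$. The sum over $\ell$ is at most $7C_0\sqrt{mL/N}\le1/272$. □

We now define the date in two steps.

1) Let $\kappa$ be the smallest $\ell\in\{1,2,4,\dots,L\}$ such that $\hat\varphi_{\ell,u}\le1/8$ for some $u$. Let $\hat u$ be such a direction, chosen as a function of the pilot segment. Necessarily $\kappa\ge2$. If there is no such $\ell$, set $\kappa=\infty$ and $\theta=0$.

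2) If $\kappa<\infty$, draw $o$ uniformly from $\{0,\dots,\kappa-1\}$. Among the dates $o+r\kappa<2n$, $r\ge0$, let $\theta$ be the first that maximizes
$$\sum_{i=0}^{r-1}\Big(\varphi_{\kappa,\hat u}(y_{o+i\kappa+1},\dots,y_{o+(i+1)\kappa})-\frac14\Big).$$

The first step finds the shortest scale at which the window looks unusual. The second estimates where the unusual terms begin. The following lemma is the dichotomy described in the introduction.

**Lemma 3:** Let $K$ be closed and convex, and let $T=\min\{t\ge0\mid X_t\notin K\}$. Under Assumption 1,
$$\mathrm{Prob}[T<n]\le192\,\mathrm{Prob}[X_\theta\notin K]+16\,\gamma,$$
where $\gamma=\mathrm{Prob}[X_{iL}\notin K\text{ for some }0\le i<2n/L]$.

*Proof:* The claim is immediate if $L=1$ or $K$ is empty, so we exclude these cases.

*Step 1: The probability of selecting a given date.* For $0\le s<2n$ and $\kappa<\infty$, cut $y_{s+1},\dots,y_{2n}$ into consecutive blocks of length $\kappa$, discarding any remainder. Let $F_s$ be the event that every running average of their scores, in direction $\hat u$, is below $1/4$.

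Condition on $(y_i)_{i>s}$, which determines $\kappa$, $\hat u$, $F_s$, and $X_s$. The blocks of length $\kappa$ that precede $s$, read backward from $y_s$, remain i.i.d., with expected score at least $1/2$. Apply Lemma 1 to one minus their scores, with $a=3/4$. With probability at least $1/3$, all running averages of these scores exceed $1/4$. If, in addition, $F_s$ holds and $o\equiv s\pmod\kappa$, then $s$ is the unique maximizer in the definition of $\theta$. Hence
$$3\,\mathrm{Prob}[X_\theta\notin K]\ge E\Big[\frac1\kappa\sum_{s<2n}1_{F_s}1\{X_s\notin K\};\ \kappa<\infty\Big].\tag{3}$$

*Step 2: Symmetry at the first exit.* Fix $t<n$ and work under the law conditioned on $T=t$, assuming that this event has positive probability. Denote its expectation by $E_t$. Let $w$ be $X_t$ minus its projection on $K$, and let
$$O_j=\{w\cdot(X_{t+j}-X_t)\ge0\}.$$
Every $z\in K$ satisfies $w\cdot z<w\cdot X_t$, so $O_j$ implies $X_{t+j}\notin K$.

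Each of $X_0,\dots,X_t$ contains all of $y_{t+1},\dots,y_d$ as summands. These terms are therefore exchangeable given $T=t$ and $w$. In particular, Lemma 2 gives $E_t[\Delta]\le1/272$. The terms $\eta_{t+1},\eta_{t+2},\dots$ keep their original law and are independent of the earlier ones.

Let $\ell\le L$ be a power of two, and let $A\subset\{\kappa>\ell\}$ be an event determined by the pilot segment. Then
$$E_t\Big[\frac1\ell\sum_{j<\ell}1_{O_j};A\Big]=E_t[\varphi_{\ell,w}(y_{t+1},\dots,y_{t+\ell});A]=E_t[\tilde\varphi_{\ell,w};A]\ge E_t\Big[\frac18-\Delta;A\Big].\tag{4}$$
The second equality follows by swapping the displayed block with each test block, which leaves the pilot segment unchanged. The inequality holds because $\hat\varphi_{\ell,u}>1/8$ for every $u$ when $\kappa>\ell$.

*Step 3: The case $\kappa<\infty$.* Fix $j<L$ and put $s=t+j$. Let $\mathcal G$ be generated by $w$, the pilot segment, and the terms $y_i,\eta_i$ with $t<i\le s$. It determines $\kappa$, $\hat u$, and $O_j$. Given $\mathcal G$, the terms $y_{s+1},\dots,y_{d-N}$ are exchangeable, and they include the test segment. On $\{\kappa<\infty\}$, Lemma 1 thus gives
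$$E_t[1-1_{F_s}\mid\mathcal G]\le4E_t[\tilde\varphi_{\kappa,\hat u}\mid\mathcal G]\le\tfrac12+4E_t[\Delta\mid\mathcal G].$$
For $A=\{\kappa=\ell\}$, it follows that
$$E_t\Big[\frac1\ell\sum_{j<\ell}1_{O_j}1_{F_{t+j}};A\Big]\ge E_t\Big[\frac1{2\ell}\sum_{j<\ell}1_{O_j}-4\Delta;A\Big]\ge E_t\Big[\frac1{32}-\frac{17}4\Delta;A\Big].$$
For the last inequality, we kept the terms with $j<\ell/2$ and applied (4) at scale $\ell/2$. Summing over $\ell$, averaging over $t$, and using (3), we obtain
$$\mathrm{Prob}[T<n,\kappa<\infty]\le96\,\mathrm{Prob}[X_\theta\notin K]+136\,E[\Delta;T<n,\kappa<\infty].\tag{5}$$

*Step 4: The case $\kappa=\infty$.* When $T<n$, the dates $T,\dots,T+L-1$ lie below $2n$ and in distinct residue classes modulo $L$. By stationarity, each class contains an exit before $2n$ with probability $\gamma$. Hence
$$E\Big[\frac1L\sum_{j<L}1\{X_{T+j}\notin K\};T<n\Big]\le\gamma.$$
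Applying (4) with $\ell=L$ and $A=\{\kappa=\infty\}$ yields
$$\mathrm{Prob}[T<n,\kappa=\infty]\le8\gamma+8\,E[\Delta;T<n,\kappa=\infty].\tag{6}$$

Add (5) and (6). The terms involving $\Delta$ total at most $\frac12\mathrm{Prob}[T<n]$, and the lemma follows. □

### C. Proof of Theorem 1

Take $n=N$. Since $d+1\le8N$, stationarity gives $\mathrm{Prob}[T\le d]\le8\,\mathrm{Prob}[T<N]$. By (2), $\gamma\le(4m/c)\,\mathrm{Prob}[X_0\notin K]$. Part 1) now follows from Lemma 3, for the date that equals $\theta$ or $0$ according to a fair coin.

For Part 2), let $d=\lfloor m/2\rfloor$ and $\varepsilon=1/(d+1)$. Let $\eta_i=(\omega_i,\omega_i^2,\dots,\omega_i^m)$, with the $\omega_i$ independent and uniform on $[0,1]$. Call a tuple in $[0,1]^d$ *regular* if its entries are at least $\delta>0$ apart and the fractional part of their sum is outside $(0,\varepsilon)$. Let $K$ be the convex hull of the values of $X_0$ produced by regular tuples. This set is compact.

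We claim that $X_t\in K$ only if the tuple in the window is regular. Let $q(\omega)=\prod_{t-d<i\le t}(\omega-\omega_i)^2$. The sum of $q$ over the entries of any tuple is nonnegative and is an affine function of that tuple's vector sum. This function vanishes at $X_t$. If $X_t\in K$, it must therefore vanish for some regular tuple. That tuple consists of $d$ distinct roots of $q$, so it is a permutation of the tuple in the window. This proves the claim.

The fractional parts at times $0,\dots,d$ are independent and uniform, and those at positive times are independent of $x_0$. An exit by time $d$ thus has probability at least $1-(1-\varepsilon)^{d+1}>1/2$. On the other hand, every advance date satisfies
$$\mathrm{Prob}[X_\theta\notin K]\le2\varepsilon+(d+1)d^2\delta\le3\varepsilon$$
for small $\delta$. The ratio is at least $(d+1)/6\ge m/12$. □

## III. A PROPHET INEQUALITY

A holder who keeps watching the process can do better than one who commits at time zero. We now show that the factor $m$ then falls to $\log(2m)$, even over an infinite horizon.

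### A. Assumptions and Main Result

Stopping at time $t$ pays $G(x_t)=f(X_t)$, and there is no running reward. We place one assumption on the payoff and one on discounting.

*Assumption 2:* The function $f:\mathbb R^m\to[0,\infty)$ has closed convex sublevel sets, and $E[f(X_0)^2]<\infty$.

*Assumption 3:* Rewards are discounted by a factor $\alpha$ with $0<\alpha<1$.

If the $\eta_i$ are log returns, the condition on sublevel sets covers calls, puts, straddles, and digital options on one trailing return. It also covers calls on a basket of trailing returns or on the best of them. The values of the holder and the prophet are
$$V=\sup_\tau E[\alpha^\tau G(x_\tau)],\qquad M=E\Big[\sup_{t\ge0}\alpha^tG(x_t)\Big],$$
where $\tau$ ranges over stopping times of $\{x_t\}$ and $\tau=\infty$ pays zero.

**Theorem 2:** There is an absolute constant $C$ such that, under Assumptions 1–3,
$$V\le M\le C\log(2m)\,V.$$

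### B. Preliminaries

Lemma 3 leaves a grid of $O(m)$ dates to be handled. We do this by comparing the prophet with two players who traverse the grid in opposite directions.

Fix dates $t_1<\dots<t_r$, with $r=2^h$, and let $G_j\ge0$ be a function of $x_{t_j}$. Put
$$\mathcal F_j=\sigma(\eta_i:i\le t_j),\qquad\mathcal B_j=\sigma(\eta_i:i>t_j-d).$$
Let $V_+$ be the optimal stopping value of $G_1,\dots,G_r$ under the filtration $\mathcal F_1,\dots,\mathcal F_r$. Let $V_-$ be that of $G_r,\dots,G_1$ under $\mathcal B_r,\dots,\mathcal B_1$.

**Lemma 4:** Under Assumption 1, $E[\max_jG_j]\le(1+5h)(V_++V_-)$.

*Proof:* By monotone convergence, we may assume that the $G_j$ are bounded. The Doob decompositions of the two Snell envelopes provide bounded nonnegative functions $a_j,b_j$ of $x_{t_j}$ such that
$$G_j\le\min\Big\{\sum_{i\ge j}E[a_i\mid\mathcal F_j],\ \sum_{i\le j}E[b_i\mid\mathcal B_j]\Big\},$$
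with $\sum_jE[a_j]=V_+$ and $\sum_jE[b_j]=V_-$. Adding a constant that we send to zero at the end, we may take them bounded away from zero. For an index set $I$, write $a(I)=\sum_{i\in I}a_i$, and similarly $b(I)$.

*Step 1: A dyadic decomposition.* Let $I$ be a dyadic interval in $\{1,\dots,r\}$, with left and right halves $I^-$ and $I^+$ if it is not a singleton. For $j\in I$, set
$$U^I_j=\sum_{i>\max I}E[a_i\mid\mathcal F_j],\qquad D^I_j=\sum_{i<\min I}E[b_i\mid\mathcal B_j].$$
Follow $\min\{U^I_j,D^I_j\}$ as $I$ descends from the whole index set to $\{j\}$. It starts at zero, and a step from $I$ to $I^+$ increases it by at most
$$R_I=\min\{U^*_I,D^*_I\},\qquad U^*_I=\max_{j\in I^+}U^I_j,\qquad D^*_I=\max_{j\in I^+}E[b(I^-)\mid\mathcal B_j].$$
A step to $I^-$ is bounded by the mirror-image quantity $R'_I$. Hence
$$\max_jG_j\le\sum_j(a_j+b_j)+\sum_I(R_I+R'_I).$$
By symmetry, it suffices to prove
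$$\sum_IE[R_I]\le4hV_-+\tfrac12hV_+.\tag{7}$$

*Step 2: One interval.* Write $I^+=\{p,\dots,q\}$, and define
$$\beta_I=E[b(I^-)\mid\mathcal B_q],\qquad\rho_I=E[b(I^-)\mid\mathcal B_{p-1}]/\beta_I.$$
Give the whole index set the weight $\lambda=1$, and recursively set
$$\lambda_{I^+}=\frac{\lambda_I}4,\qquad\lambda_{I^-}=\frac{\lambda_I}4\min\{\rho_I,1/\lambda_I\}.$$
Then $\lambda_I\in(0,1]$ is $\mathcal B_q$-measurable. The weight of each half is at most $1/4$ and has conditional mean at most $\lambda_I/4$ given $\mathcal B_q$.

The variable $U_I^*$ is $\mathcal B_q$-measurable, and $D_I^*$ is $\mathcal F_p$-measurable. These two $\sigma$-algebras are conditionally independent given the terms $\eta_i$ that they share. Therefore
$$E[R_I]=E\int_0^\infty\mathrm{Prob}[U^*_I>z\mid\mathcal F_p]\ \mathrm{Prob}[D^*_I>z\mid\mathcal B_q]\,dz.$$
By Doob's inequality, the two factors are at most $U^I_p/z$ and $\beta_I/z$. Splitting the integral at $\beta_I/\lambda_I$ gives
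$$E[R_I]\le E[\beta_IY_I]+E[\lambda_IU^I_p],\qquad Y_I=\min\{D^*_I/\beta_I,1/\lambda_I\}\ge1.\tag{8}$$

*Step 3: The first term in (8).* Conditionally on $\mathcal B_q$, Doob's inequality also gives
$$z\,\mathrm{Prob}[D^*_I/\beta_I>z]\le E[\rho_I;\,D^*_I/\beta_I>z].$$
Dividing by $z$ and integrating from $1$ to $1/\lambda_I$, we get $E[Y_I\mid\mathcal B_q]\le1+E[\rho_I\log Y_I\mid\mathcal B_q]$. Moreover,
$$\rho_I\log Y_I\le\rho_I\log\min\{\rho_I,1/\lambda_I\}+Y_I/e.$$
This is clear if $\rho_I\ge1/\lambda_I$, and otherwise follows from $\log z\le z/e$. Consequently,
$$(1-1/e)E[\beta_IY_I]\le E\big[b(I^-)\big(1+\log\min\{\rho_I,1/\lambda_I\}\big)\big].$$
For each $j$, the logarithms associated with those $I$ for which $j\in I^-$ sum to $\log(4^h\lambda_{\{j\}})\le h\log4$. Thus
$$\sum_IE[\beta_IY_I]\le\frac{1+\log4}{1-1/e}\,hV_-\le4hV_-.$$

*Step 4: The second term in (8).* We have $U^I_p=\sum_JE[a(J^+)\mid\mathcal F_p]$, where $J$ ranges over dyadic intervals with $I\subseteq J^-$. The summand for $J$ is $\mathcal B_{\max J^-}$-measurable. If $I$ lies $g$ generations below $J^-$, then $E[\lambda_I\mid\mathcal B_{\max J^-}]\le4^{-g-1}$, and there are at most $2^g$ such intervals. Hence
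$$\sum_IE[\lambda_IU^I_p]\le\sum_JE[a(J^+)]\sum_{g\ge0}2^g4^{-g-1}\le\tfrac12hV_+.$$
This proves (7). □

### C. Proof of Theorem 2

Only the upper bound needs proof. Let $H=\min\{d,1/(1-\alpha)\}$, and let $n$ be the largest power of two not exceeding $\max\{1,H/4\}$. Then $n\le N$, $H\le8n$, and $n(1-\alpha)\le1$. Define the excess reward $W_t=(G(x_t)-V)^+$.

We first bound the excess that a stopping time can collect. Let $P$ be the transition operator of $\{x_t\}$. By [15, Th. 1], there is a square-integrable function $J^*$ with $J^*=\max\{G,\alpha PJ^*\}$ almost surely and $E[J^*(x_0)]=V$. The function $\psi=J^*-\alpha PJ^*$ is nonnegative, has mean $(1-\alpha)V$, and satisfies $J^*=\sum_{k\ge0}\alpha^kP^k\psi$. For $k\ge d$, the function $P^k\psi$ is constant. Therefore
$$W_t\le\sum_{k<d}\alpha^k(P^k\psi)(x_t).$$
For any stopping time $0\le\tau<2n$, possibly randomized, it follows that
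$$E[W_\tau]\le E\Big[\sum_{k<d}\alpha^k\psi(x_{\tau+k})\Big]\le(2n+H)(1-\alpha)V\le10n(1-\alpha)V.\tag{9}$$
In the middle step, dates before $2n$ receive weight at most one, and date $2n+k$ receives weight at most $\alpha^k1\{k<d\}$.

Next, apply Lemma 3 to $K=\{f\le V+z\}$ and integrate over $z>0$:
$$E\Big[\max_{0\le t<n}W_t\Big]\le192\,E[W_\theta]+16\,E\Big[\max_{0\le i<2n/L}W_{iL}\Big].$$
We bound the last term by Lemma 4, with $2^h=2n/L$. Reflecting the indices of the $\eta_i$ reverses the order of these equally spaced windows and preserves their sums, so $V_-=V_+$. Both $V_+$ and $E[W_\theta]$ are bounded by (9). Using (2), we obtain
$$E\Big[\max_{0\le t<n}W_t\Big]\le10\Lambda\,n(1-\alpha)V,\qquad\Lambda=192+32\big(1+5\log_2(4m/c)\big).$$

Finally, cut the time axis into intervals of length $n$. Since $1-\alpha^n\ge n(1-\alpha)/2$, stationarity gives
$$M\le V+\frac{E[\max_{0\le t<n}W_t]}{1-\alpha^n}\le(1+20\Lambda)V.$$
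The last factor is at most an absolute constant times $\log(2m)$. □

## IV. PRICING THE RATIO SECURITY

The constants above are large. For the security of [15], the best constant can be found exactly in the limit of long windows.

### A. Problem Formulation and Main Result

Let $p_t$ be a stock price with i.i.d. returns under the pricing measure, and let $e^{\eta_t}=\alpha p_t/p_{t-1}$. The payoff $p_t/p_{t-d}$ equals $\alpha^{-d}e^{X_t}$. We drop the constant factor and arrive at the following setting.

*Assumption 4:* We have $m=1$, $f(z)=e^z$, and $E[e^{\eta_0}]=1$.

Put $Z_k=e^{\eta_1+\dots+\eta_k}$. Then $E[(\alpha^k-Z_k)^+]$ is the price of an at-the-money European put with maturity $k$, on a stock with unit initial price. Define
$$v=\exp\Big(\sum_{k=1}^\infty\frac1kE[(\alpha^k-Z_k)^+]\Big).$$
As in [15], a threshold rule has the form $\tau_B=\min\{t\ge0\mid G(x_t)\ge B\}$.

**Theorem 3:** Under Assumptions 1, 3, and 4, the following hold.

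1) The value satisfies $(1-\alpha^{d+1})v\le V\le v$. An advance date earns at least the lower bound.

2) The prophet's value satisfies $M\le(1+\alpha)v/(1-\alpha^{d+1})$. For fixed $\alpha$, the ratio $M/V$ has a limit as $d\to\infty$, and the supremum of this limit over the laws of $\eta_0$ is exactly $1+\alpha$.

3) If $\eta_0$ is normal with variance $\sigma^2>0$, and $d\ge2$, then
$$\sup_BE[\alpha^{\tau_B}G(x_{\tau_B})]\le1+\frac{1+\sigma}{(1-\alpha)\sqrt d},\qquad v\ge\frac{1-e^{-\sigma^2/8}}{1-\alpha}.$$

### B. Preliminaries

For a random walk $S_k$ with $S_0=0$, Spitzer's identity [14] states that
$$\sum_{k\ge0}z^kE\big[e^{\max_{j\le k}S_j}\big]=\exp\sum_{k\ge1}\frac{z^k}kE\big[e^{S_k^+}\big].$$
If $a=E[e^{S_1}]<1$, both sides are finite for $0\le z<1$. Multiplying by $1-z$ and letting $z\uparrow1$ gives
$$E\big[e^{\sup_kS_k}\big]=\exp\sum_{k\ge1}\frac{E[(e^{S_k}-1)^+]}k=\frac1{1-a}\exp\Big(-\sum_{k\ge1}\frac{E[\min\{e^{S_k},1\}]}k\Big).\tag{10}$$

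The next lemma lets us compare two such series term by term.

**Lemma 5:** If $Z,Z'$ are i.i.d., positive, and integrable, and $0<a\le1$, then
$$E[\min\{aZ',Z\}]\ge E[\min\{a^2,ZZ'\}].$$

*Proof:* Put $Y=Z/a$ and $Y'=Z'/a$. Since $\min\{aZ',Z\}\ge a^2\min\{Y,Y'\}$, it suffices to show that $E[\min\{Y,Y'\}]\ge E[\min\{1,YY'\}]$. Let $\zeta$ be a Cauchy variable with $E[\cos(\zeta s)]=e^{-|s|/2}$. For $y=e^s$ and $y'=e^{s'}$,
$$\min\{y,y'\}-\min\{1,yy'\}=\sqrt{yy'}\big(e^{-|s-s'|/2}-e^{-|s+s'|/2}\big)=2\sqrt{yy'}\,E[\sin(\zeta s)\sin(\zeta s')].$$
Substitute $Y$ and $Y'$ and take expectations. For each value of $\zeta$, the result is twice a square. □

### C. Proof of Theorem 3

Let $\tilde Z_k$ be a product of $k$ i.i.d. factors with the size-biased law of $e^{\eta_0}$, independent of the sequence $Z$. Thus $E[g(\tilde Z_1,\dots,\tilde Z_k)]=E[Z_k\,g(Z_1,\dots,Z_k)]$ for nonnegative $g$, and $E[1/\tilde Z_k]=1$. By (10),
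$$v=E\Big[\sup_{k\ge0}\alpha^k/\tilde Z_k\Big].$$

For Part 1), change measure so that the factors $e^{y_i}$, $i\ge1$, have the size-biased law. The density on the observations up to time $t$ is $e^{y_1+\dots+y_{t+d}}$. Hence $E[\alpha^tG(x_t);\tau=t]$ equals the expectation of $\alpha^te^{-(y_1+\dots+y_t)}1\{\tau=t\}$ under the new measure. Summing over $t$ gives $V\le v$.

Now take the advance date that maximizes
$$E[\alpha^tG(x_t)\mid x_0]=\alpha^te^{y_{t+1}+\dots+y_d},\qquad 0\le t\le d.$$
This is the date on which the lowest price of the initial window serves as the denominator. It earns $v_d=E[\max_{k\le d}\alpha^k/\tilde Z_k]$. Splitting the supremum at $d+1$ gives $v\le v_d+\alpha^{d+1}v$, which proves Part 1).

For Part 2), the same change of measure, applied only to $x_0$, gives
$$\mu_d:=E\Big[\max_{0\le t\le d}\alpha^tG(x_t)\Big]=E\Big[\max_{k\le d}\alpha^kZ_k/\tilde Z_k\Big].$$
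By stationarity, $\mu_d\le M\le\mu_d/(1-\alpha^{d+1})$. Let $\mu$ be the increasing limit of $\mu_d$, and let $Z'$ be an independent copy of $Z$. Using (10), Lemma 5, and (10) again, we obtain
$$\begin{aligned}(1-\alpha)\mu&=\exp\Big(-\sum_k\frac1kE[\min\{\alpha^kZ'_k,Z_k\}]\Big)\\&\le\exp\Big(-\sum_k\frac1kE[\min\{\alpha^{2k},Z_{2k}\}]\Big)\\&=(1-\alpha^2)E\Big[\sup_k\alpha^{2k}/\tilde Z_{2k}\Big]\le(1-\alpha^2)v.\end{aligned}$$
Thus $\mu\le(1+\alpha)v$. This gives the bound on $M$, and $M/V\to\mu/v\le1+\alpha$.

To see that the constant is sharp, let $e^{\eta_0}$ equal $\alpha$ with probability $1-\varepsilon$, and $\alpha+(1-\alpha)/\varepsilon$ otherwise. Then $Z_k\ge\alpha^k$, so $v=1$. As $\varepsilon\to0$, the variable $\min\{\alpha^kZ'_k,Z_k\}$ tends to $\alpha^{2k}$ in probability. Its square is at most $Z_kZ'_k$, which has mean one, so the expectations also converge. These expectations are bounded by $\alpha^k$, and we may pass to the limit in the series. Hence $(1-\alpha)\mu\to1-\alpha^2$, which completes Part 2).

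For Part 3), a threshold $B\le0$ earns one. For $B>0$, stationarity gives
$$E[\alpha^{\tau_B}G(x_{\tau_B})]\le1+\frac1{1-\alpha}E\big[e^{X_1};X_0<\log B\le X_1\big].$$
Under the measure with density $e^{X_1}$, the sum of the $d-1$ terms shared by $X_0$ and $X_1$ is normal, with density at most $1/(\sigma\sqrt d)$. It is independent of $(y_1,\eta_1)$, and the event above confines it to an interval of length $(\eta_1-y_1)^+$. Under the same measure, $\eta_1-y_1$ is normal with mean $\sigma^2$ and variance $2\sigma^2$. The expected length is therefore at most $\sigma^2+\sigma$, which proves the first bound. The second follows from (10) and
$$E[\min\{\alpha^k,Z_k\}]\le E\big[\sqrt{Z_k}\big]=e^{-k\sigma^2/8}.\qquad\square$$

### D. On the Importance of Remembering the Window

Part 3) bears on a question left to simulation in [15, Sec. IV-C], namely how far threshold rules can be improved. Fix $\sigma$ and $\alpha$, and let the window grow. The value of the best threshold tends to one, which is the value of immediate exercise. The optimal value tends to $v>1$.

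If instead $1-\alpha=1/d$ and $\sigma$ is fixed, thresholds earn at most $1+(1+\sigma)\sqrt d$, whereas
$$V\ge(1-1/e)(1-e^{-\sigma^2/8})\,d.$$
Thresholds then lose a factor of at least a constant times $\sqrt d$. In particular, they could not have been used to prove Theorem 2.

## V. CONCLUSION

For nonnegative quasiconvex payoffs of i.i.d. moving sums, under the assumptions above, the advantage of a prophet is bounded in terms of the number of assets alone. A longer window enlarges the state space, but it does not enlarge this bound.

Several ingredients are borrowed. The date in Section II is a cumulative-sum change-point estimate in the tradition of Page [11], and Lemma 2 is the usual symmetrization argument [3]. Comparing block sums with fresh copies was suggested by Peres's proof that weighted majorities are noise stable [12]. Step 3 of Lemma 4 is a truncated form of Doob's $L\log L$ argument. The change of measure in Section IV is the one that Shepp and Shiryaev used for the Russian option [13]. It turns the security of [15] into a stopping problem with a fixed look-ahead, of the kind studied by Bayraktar and Zhou [1] and by Ernst, Rogers, and Zhou [4]. Öhgren applied Spitzer's identity to lookback options [10]. Lemma 5 is a multiplicative relative of the inequality $E|X-X'|\le E|X+X'|$ for i.i.d. variables [2].

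The results have three limitations. We have not proved a lower bound that matches the factor $\log(2m)$ in Theorem 2. The absolute constants in Theorems 1 and 2 are too large for numerical use. Finally, the bounds on $V$ and $M$ in Theorem 3 are close only when $\alpha^d$ is small, whereas $\alpha^d\approx0.96$ in the experiment of [15]. We do not know the best constant for that security over all window lengths.
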